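# A Square-Root Law for Distribution-Free Identification of the Noise Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeng (2013) proposed to divide ranked $p$-values into signal, indistinguishable, and noise subsets, and to discard the last. We study how much can be discarded by a rule that must lose at most $k$ signals, with a given confidence, under every signal distribution.

Suppose that the $n$ $p$-values are independent and that the number $s\le n/2$ of signals is known. For a signal distribution $G$, let $\Delta$ be the height at which the curves $s(1-G(t))$ and $\sqrt{nt}$ meet. If $G$ is concave and the curves meet at $t\le 1/2$, the largest amount of noise that can be discarded is of order $n\min\{1,(k+1)/\Delta\}$. One rule attains this order without knowing $G$, and it nearly matches the oracle cut when $k\gg\Delta$. In a sparse critical regime we find the exact limit of the best probability of discarding a given fraction of the data.

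For normal signals the law gives a new phase diagram. In part of this diagram we show that requiring the guarantee only for normal signals with arbitrary positive means lowers the critical $k$ to the square root of the Hamming risk, up to a factor $n^{o(1)}$. We also show that a known sufficient boundary for false negative control under Gaussian dependence is necessary for distribution-free rules.

**Keywords**: False negative control; Lower bound; Multiple testing; Phase diagram; Two-Level Thresholding; Variable screening.

## 1 Introduction

A large screening study often ends with a decision about which candidates to abandon. A signal discarded at this stage cannot be recovered by a follow-up study, so one would like a guarantee on the number of signals lost. The guarantee should not depend on the distribution of the signals, which is rarely known.

We work in the model of Jeng (2013). The indices $1,\ldots,n$ are divided into noise $S_0$ and signals $S_1$, with $s=|S_1|\in[1,n/2]$ and $m=n-s$. The $p$-values are independent, and

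$$P_i\sim U\,1_{\{i\in S_0\}}+G\,1_{\{i\in S_1\}}. \tag{1}$$

Here $U$ is uniform on $[0,1]$, and $G$ belongs to the class $\mathcal G$ of continuous distributions on $[0,1]$ with $G(t)>t$ for $0<t<1$. We write $\bar G=1-G$ and allow $G$ to depend on $n$.

Let $d_{**}$ be the rank of the last signal among the ordered $p$-values. Everything after it forms the noise subset. More generally, for $j\ge0$, let $d_{**}(j)$ be the length of the shortest initial list that omits at most $j$ signals.

A *rule* returns a set $D$ of indices to be discarded. It may be randomized, and it need not follow the ranking. Put $\mathrm{FN}=|D\cap S_1|$ and $\mathrm{TN}=|D\cap S_0|$. For an integer $k\ge0$ and $\alpha\in(0,1)$, call the rule *$(k,\alpha)$-valid* if

$$\mathbb P(\mathrm{FN}>k)\le\alpha\qquad\text{for all }G\in\mathcal G\text{ and all }S_1\text{ of size }s. \tag{2}$$

The rule is told $s$, so our lower bounds also cover rules that know only a range for $s$. We measure performance at a single $G$, under the law $\mathbb P_G$ in which $S_1$ is a uniformly random set of size $s$. The random placement is immaterial for rules that treat the indices symmetrically.

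Jeng (2013) states two false negative guarantees for Two-Level Thresholding. By Theorem 3.1 of that paper, $o(s)$ signals are lost under conditions on $G$. By Theorem 3.3, no signal is lost when bounds on $s$ are available, with no further condition on $G$. We ask which tolerances between $0$ and $o(s)$ can be guaranteed by a rule that still removes most of the noise.

Later work has concentrated on losing a fixed fraction of the signals. Cai and Sun (2017) control the expected fraction. Jeng, Zhang and Tzeng (2019) control its tail probability, and they note that their guarantee may fail if the fraction tends to zero. Jeng, Hu, Sun and Li (2024) give a sufficient signal intensity under general Gaussian dependence. The last two papers build on lower confidence bounds for the number of signals (Genovese and Wasserman 2004; Meinshausen and Rice 2006), whose rates in normal mixtures were studied by Cai, Jin and Low (2007).

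Lower bounds are known for neighboring problems. Ning and Cheng (2020) treat coordinatewise screening with a given minimum signal strength. Anthony and Salehzadeh Nobari (2026) treat audits that inspect the true labels of discarded items. We know of no earlier determination of the tolerance needed for (2).

The answer is governed by one number. Let $t_G$ be the unique solution of $s\bar G(t)=\sqrt{nt}$, and set

$$\Delta=s\bar G(t_G)=\sqrt{nt_G}. \tag{3}$$

Thus $k\ge\Delta$ says, roughly, that all but $k$ signals rank ahead of the $k^2$-th noise observation. For concave $G$, we show that a valid rule must keep almost all of the noise when $k+1\ll\Delta$. When $k\gg\Delta$ and $t_G\le1/2$, a data-driven rule cuts the list almost where an oracle would.

Section 2 gives the lower bound and the phase diagram, together with a counterexample to Theorem 3.3 of Jeng (2013). Section 3 constructs the matching rule and describes the critical regime exactly. Section 4 treats normal signals and dependent noise, and Section 5 discusses what remains open. All proofs are in the Appendix.

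## 2 Existence of a Minimal Tolerance

The lower bound holds in finite samples and at every concave signal distribution. Concavity means that the density of a signal $p$-value is nonincreasing.

**Theorem 2.1.** *Assume model (1) with $G$ concave. For every $(k,\alpha)$-valid rule and every $\epsilon\in(0,1)$,*

$$\mathbb P_G\left(\mathrm{TN}\ge\frac{4(k+1)}{\epsilon^2\Delta}\,n\right)\le\alpha+2\epsilon. \tag{4}$$

The reason is that about $\epsilon\Delta$ of the weaker signals can be made uniform without visibly changing the data. Their absence from the top of the list is covered by the fluctuation of the noise count. Once they are uniform, they are discarded at the same rate as the noise.

The bound applies even to a rule designed for $G$. The proof uses validity at only one other distribution, which is concave and within $\epsilon\Delta/s$ of $G$ in total variation. Restricting (2) to concave distributions therefore does not help. When $\Delta=o(s)$, neither does imposing the quantile condition (13) of Jeng (2013), because the second distribution inherits it from $G$.

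### 2.1 Connection to the Three Subsets and Exact Recovery

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. Consider the usual calibration

$$P_i=\bar\Phi(X_i),\quad X_i\sim N(\mu1_{\{i\in S_1\}},1),\quad s=\lfloor n^{1-\beta}\rfloor,\quad \mu=\sqrt{2r\log n}, \tag{5}$$

with $0<\beta<1$ and $r>0$ fixed. The indistinguishable subset exists when $r<(1+\sqrt{1-\beta})^2$, that is, below the exact recovery boundary (Ji and Jin 2012; Jeng 2013).

**Corollary 2.1.** *Assume (1) and (5), with $1/2-\beta<r<(1+\sqrt{1-\beta})^2$. Then $t_G\to0$ and $\Delta=n^{\kappa+o(1)}$, where*

$$\kappa=\begin{cases}1-\beta,& r\le2\beta-1,\\[2pt] \tfrac12\left[1-\left(2\sqrt r-\sqrt{2r+1-2\beta}\right)^2\right],& r>2\beta-1,\end{cases} \tag{6}$$

*and $0<\kappa<1/2$. If $k+1\le n^{\kappa-\epsilon}$ for a fixed $\epsilon>0$, every $(k,\alpha)$-valid rule satisfies $\mathbb P_G(\mathrm{TN}\ge n^{1-\epsilon/2})\le\alpha+o(1)$.*

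The exponent $\kappa$ falls to zero only at the exact recovery boundary, so the obstruction persists when the ranking is nearly perfect. If $\sqrt r>\sqrt\beta+\sqrt{1-\beta}$, then with probability tending to one all signals and only $o(s)$ noise observations exceed $\mu-\sqrt{2\log s}$. Hence $d_{**}=(1+o_P(1))s$.

For instance, $\beta=1/2$ and $r=9/4$ give $\kappa\approx0.114$. A list of about $\sqrt n$ candidates contains every signal. Yet a valid rule that may lose $n^{0.1}$ signals must keep $(1-o(1))n$ candidates, with probability at least $1-\alpha-o(1)$.

### 2.2 A Counterexample

The guarantee in Theorem 3.3 of Jeng (2013), whose proof is omitted there, amounts to $(0,o(1))$-validity. By Theorem 2.1, a rule with this guarantee keeps nearly everything at concave distributions with $\Delta\to\infty$. With the tuning suggested in that paper, the guarantee in fact fails.

For known $s$, that rule first counts the $p$-values below $\alpha_n/m$, where $\alpha_n\to0$. If the count is less than $s$, it cuts at

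$$\tilde d_{**}=s+\min\{j\ge1:P_{(s+j)}\le F_j^{-1}(1/\log n)\},$$

where $F_j$ is the $\mathrm{Beta}(j,m-j+1)$ distribution function.

**Proposition 2.1.** *In model (1), let $s=\lfloor\sqrt n\rfloor$, $K=\log\log n$, and $G=(1-K/s)\,\mathrm{Unif}[0,n^{-3}]+(K/s)\,U$. Then $\mathbb P(\tilde d_{**}<d_{**})\to1$.*

## 3 Identification of the Noise Subset

We now construct a valid rule that matches Theorem 2.1. Let $N(t)$ be the number of $p$-values in $[0,t]$, and let $M(t)$ be the number of signal $p$-values above $t$. As in Jeng et al. (2024), we estimate $M(t)$ by

$$\hat M(t)=s-N(t)+mt.$$

Put

$$a=\sqrt{8/\alpha},\qquad B(t)=\hat M(t)+a\sqrt{nt},\qquad t_0=\min\left\{\frac12,\frac{k^2}{16a^2n}\right\}.$$

The rule has two branches.

1. *Cutting.* If $B(t_0)\le k$, discard all $p$-values above
$$\hat t=\inf\{t\in[0,t_0]:B(u)\le k\text{ for all }u\in[t,t_0]\}.$$
The retained list has length $\hat d=N(\hat t)$.

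2. *Thinning.* Otherwise, let $T$ be the first $t\in[1/n,1/2]$ with $\hat M(t)\le(7/\alpha)\sqrt{nt}$. Discard each $p$-value above $T$ independently with probability
$$\rho=\min\left\{1,\frac{\alpha^2(k+1)}{20\sqrt{nT}}\right\}.$$
If there is no such $T$, discard nothing.

The first branch starts from a list whose noise count can still be predicted to within a fraction of $k$. It then shortens the list until the bound $B$ first fails. As in fixed-sequence testing, this direction of search needs no correction for multiplicity. In the second branch, $\sqrt{nT}$ serves as an estimate of the order of $\Delta$.

**Theorem 3.1.** *Assume model (1).*

*(a) The rule is $(k,\alpha)$-valid.*

*(b) If $t_G\le1/2$ and $n$ exceeds a constant depending only on $\alpha$, then with probability at least $1-\alpha$,*

$$\mathrm{TN}\ge\frac{\alpha^2}{160}\,n\min\left\{1,\frac{k+1}{\Delta}\right\}.$$

*(c) If $t_G\le1/2$ and $k\ge12\Delta/\alpha$, then with probability at least $1-\alpha$ the rule cuts, and*

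$$\hat d\le d_{**}\!\left(k-6\Delta/\sqrt\alpha\right).$$

Fix $\alpha<1/2$. For concave $G$ with $t_G\le1/2$, Theorems 2.1 and 3.1 show that the largest attainable median of TN is of order $n\min\{1,(k+1)/\Delta\}$. The constants depend only on $\alpha$, so adapting to $G$ costs no logarithmic factor.

If also $k/\Delta\to\infty$, we may run the rule at level $\sqrt{\Delta/k}$. Then, with probability tending to one,

$$d_{**}(k)\le\hat d\le d_{**}((1-o(1))k).$$

Part (a) remains true if the rule is run with an upper bound in place of $s$, since this only increases $\hat M$.

Next we describe the critical regime exactly. For concave $G$, let $f=sG'$. For $0<K<s$, define $\lambda_K$ and $I(K)$ by

$$\int_0^1\min(f,\lambda_K)=K,\qquad I(K)=\frac1n\int_0^1\min(f,\lambda_K)^2, \tag{7}$$

and put $I(K)=\infty$ for $K\ge s$. The number $I(K)$ measures the evidence left in the data when $K$ signals are removed in the least visible way. Let $z_\alpha=\bar\Phi^{-1}(\alpha)$.

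**Theorem 3.2.** *Assume model (1) with $G$ concave, $s=o(n)$, $k\to\infty$, and $k=o(\sqrt n)$. Fix $\alpha,x\in(0,1)$. Suppose that $I(yk)\to J(y)\in(0,\infty)$ for every $y$ in an open interval containing $1/x$. Then*

$$\sup\ \mathbb P_G(\mathrm{TN}\ge xn)\longrightarrow\Phi\left(\sqrt{J(1/x)}-z_\alpha\right), \tag{8}$$

*where the supremum is over all $(k,\alpha)$-valid rules.*

The rules that approach (8) are valid for all signal distributions but are tuned to $G$. They weight each $p$-value by $\min(1,f/\lambda_K)$ instead of counting $p$-values below a threshold. For normal signals the limit is explicit.

**Corollary 3.1.** *Assume the conditions of Corollary 2.1 on $(\beta,r)$, with $r>2\beta-1$, and let $k/\Delta\to c\in(0,\infty)$. Put $\nu=\sqrt{r/(1-2\kappa)}-1>0$. Then the supremum in (8) converges to*

$$\Phi\left(\nu\sqrt{\frac{2+2\nu}{1+2\nu}}\left\{\frac{c}{(1+\nu)x}\right\}^{1+1/(2\nu)}-z_\alpha\right).$$

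## 4 Normal Signals and Dependent Noise

One may ask whether the obstruction disappears when the signals are known to be normal. Let $\mathcal G_N\subset\mathcal G$ consist of the laws of $\bar\Phi(\theta+Z)$, where $Z\sim N(0,1)$ and $\theta$ is drawn independently from an arbitrary distribution $\Pi$ on $(0,\infty)$.

For $\beta<r<(1+\sqrt{1-\beta})^2$, the smallest expected number of classification errors under (5) is $n^{h+o(1)}$, where

$$h=1-\frac{(r+\beta)^2}{4r}.$$

This is the Hamming risk of Ji and Jin (2012).

**Theorem 4.1.** *Assume (1) and (5), with $\max\{\beta,1-\beta\}<r<(1+\sqrt{1-\beta})^2$. Fix $\alpha\in(0,1)$ and $\epsilon>0$, and require (2) only over $\mathcal G_N$.*

*(a) If $k+1\le n^{h/2-\epsilon}$, every valid rule satisfies $\mathbb P_G(\mathrm{TN}\ge n^{1-\epsilon/2})\le\alpha+o(1)$.*

*(b) If $k\ge n^{h/2+\epsilon}$, there is a rule, tuned to $\mu$ and valid for all large $n$, with $\mathrm{TN}/n\to1$ in $\mathbb P_G$-probability.*

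In this region an oracle that knows $G$ can discard almost all of the noise and lose no signal. Knowing only that the signals are normal, one needs a tolerance equal to the square root of the Hamming risk, up to a factor $n^{o(1)}$. For $\beta=1/2$ and $r=9/4$, normality lowers the exponent from $0.114$ to $0.080$.

We turn to dependence. Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with

$$n^{-2}\sum_{i,j}|\Sigma_{ij}|\le n^{-\eta},\qquad 0\le\eta\le1. \tag{9}$$

Let $P_i=\bar\Phi(Z_i)$ for noise and $P_i=G^{-1}(\bar\Phi(Z_i))$ for signals. For the normal $G$ of (5), this says that $X_i=Z_i+\mu1_{\{i\in S_1\}}$. Jeng et al. (2024, Theorem 2.1) control the fraction of lost signals when $r$ exceeds

$$r^*=\min\{\beta,\,2\beta-\eta\}.$$

Part (b) below is essentially their result, in a form that satisfies (2). Part (a) is the converse.

**Theorem 4.2.** *Take $s$ and $\mu$ from (5), fix $\alpha,\gamma\in(0,1)$, and let $k=\lfloor\gamma s\rfloor$.*

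*(a) If $r<r^*$, there are matrices $\Sigma$ satisfying (9) with the following property. For every rule that satisfies (2) under $\Sigma$, and every fixed $x\in(\gamma,1)$, the normal signals give*

$$\min_{|S_1|=s}\mathbb P(\mathrm{TN}\ge xn)\le\alpha+o(1).$$

*(b) If $r>r^*$, there is a rule that satisfies (2) under every $\Sigma$ in (9) for all large $n$, and that has $\mathrm{TN}/n\to1$ in probability for the normal signals, uniformly in $\Sigma$ and $S_1$.*

Below the boundary, and under the least favorable dependence, a distribution-free rule therefore does asymptotically no better than discarding a fraction $\gamma$ of the data at random. The independent case is $\eta=1$. There $r^*=2\beta-1$, which is the boundary in Meinshausen and Rice (2006) and in Theorem 3.1 of Jeng (2013).

## 5 Further Discussion

The true noise subset can be far larger than any subset that can be discarded with a guarantee. For the design of a study, the relevant quantity is therefore $\Delta$ as well as $d_{**}$. In the example of Jeng (2013, Section 2.2), where $n=10{,}000$ and $s=200$, equation (3) with one-sided $p$-values gives $\Delta\approx20$, $10$, and $0.2$ for $\mu=3$, $4$, and $7.5$. These values indicate a scale only, because we have not optimized the constants in Theorems 2.1 and 3.1.

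Several questions remain. Our bounds are not matched when $t_G>1/2$, which includes the region $r<1/2-\beta$ of (5). We have not shown that the exact limit in Corollary 3.1 is attainable without knowing $\mu$. Theorem 4.2 concerns the worst correlation matrix, and a version of (3) for each individual matrix would be useful. Finally, our lower bounds rely on the possibility of a few very weak signals. They do not apply to models that exclude such signals, for example by assuming equal means.

## Appendix: Proofs

Integrals without limits are over $[0,1]$ unless they are taken against $\Pi$. For concave $G$ and $f=sG'$, monotonicity of $f$ gives

$$\int\min(f,\lambda)=\min_{0\le t\le1}\{\lambda t+s\bar G(t)\}. \tag{10}$$

We begin with a preliminary lemma. Its second-moment calculation is the standard one for sparse alternatives (Ingster 1997; Baraud 2002).

**Lemma A.1.** *Let $G\in\mathcal G$ be concave. Let $\delta=c\min(f,\lambda)$ with $0<c\le1$ and $\lambda>0$, and suppose that $K=\int\delta<s$. If $0<x\le1$ and $xK>k$, every $(k,\alpha)$-valid rule satisfies*

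$$\mathbb P_G(\mathrm{TN}\ge xn)\le\alpha+\frac{xK}{(xK-k)^2}+\left(\frac1n\int\delta^2\right)^{1/2}.$$

**Proof.** Mark each signal independently with probability $K/s$. Give the unmarked signals the density $(f-\delta)/(s-K)$ and the marked signals the density $\omega=\delta/K$. This generates $\mathbb P_G$.

Let $\mathbb P'$ be the law obtained by making the marked signals uniform instead. Its signal density is $(f-\delta+K)/s$, which is nonincreasing. This density is not constant, since $f$ is not constant and $K<s$. Thus the signal distribution lies in $\mathcal G$, and $\mathbb P'(\mathrm{FN}>k)\le\alpha$.

Let $\mathcal F$ record the positions and values of the unmarked signals. It has the same distribution under both laws. Let $\mathcal J$ be the set of the remaining indices. It has $n_L=m+L$ elements, where $L\sim\mathrm{Bin}(s,K/s)$ is the number of marked signals. The event

$$E=\{|D\cap\mathcal J|\ge xn\}$$

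contains $\{\mathrm{TN}\ge xn\}$. It is determined by $\mathcal F$, the data, and the randomization of the rule.

Under $\mathbb P'$, given these three, the marked signals form a uniformly random $L$-subset of $\mathcal J$. On $E$, the number of them in $D$ is therefore stochastically at least $Y$, the number of marked items in a sample of size $\lceil xn\rceil$ from $n$ items of which $L$ are marked. With $x_1=\lceil xn\rceil/n$, we have

$$\mathbb EY=x_1K,\qquad \operatorname{Var}Y\le x_1(1-x_1)K+x_1^2K=x_1K.$$

Since $z/(z-k)^2$ decreases for $z>k$, Chebyshev's inequality gives

$$\mathbb P'(E,\ \mathrm{FN}\le k)\le\frac{xK}{(xK-k)^2},\qquad\text{so}\qquad \mathbb P'(E)\le\alpha+\frac{xK}{(xK-k)^2}. \tag{11}$$

Given $\mathcal F$, the likelihood ratio of the data under $\mathbb P_G$ relative to $\mathbb P'$ is

$$\Lambda=\binom{n_L}{L}^{-1}\sum_{A\subset\mathcal J,\ |A|=L}\ \prod_{i\in A}\omega(P_i).$$

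Put $\chi=\int\omega^2-1\ge0$, and let $A,A'$ be independent uniform $L$-subsets of $\mathcal J$. A convex function has no larger mean under a hypergeometric law than under the corresponding binomial law (Hoeffding 1963, Theorem 4). Hence

$$\mathbb E'(\Lambda^2\mid\mathcal F)=\mathbb E\{(1+\chi)^{|A\cap A'|}\mid L\}\le(1+L\chi/n_L)^L\le e^{L^2\chi/n_L}. \tag{12}$$

By Jensen's inequality, the conditional Kullback–Leibler divergence is at most $L^2\chi/n_L\le2(L/K)^2n^{-1}\int\delta^2$. Pinsker's inequality and $\mathbb EL=K$ give $\mathbb P_G(E)\le\mathbb P'(E)+(n^{-1}\int\delta^2)^{1/2}$. Combining this with (11) proves the lemma. $\square$

### Proof of Theorem 2.1

Take $\lambda=n/\Delta$. For $t\ge t_G$ we have $\lambda t\ge\Delta$, and for $t\le t_G$ we have $s\bar G(t)\ge\Delta$. So $\int\min(f,\lambda)\ge\Delta$ by (10).

We can therefore choose $c\le\epsilon$ in Lemma A.1 so that $K=\epsilon\Delta<s$. Then $\int\delta^2\le\epsilon\lambda K=\epsilon^2n$.

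Let $x=4(k+1)/(\epsilon^2\Delta)$. If $x>1$, there is nothing to prove. Otherwise $xK=4(k+1)/\epsilon>2k$, so $xK/(xK-k)^2\le4/(xK)\le\epsilon$. The lemma gives (4). $\square$

### Proof of Corollary 2.1

For fixed $q>0$, the normal tail estimate gives $s\bar G(n^{-q})=n^{1-\beta-(\sqrt r-\sqrt q)_+^2+o(1)}$. The function

$$q\longmapsto1-\beta-(\sqrt r-\sqrt q)_+^2-(1-q)/2$$

is continuous and strictly increasing. By the assumptions on $r$, it is negative at $0$ and positive at $1$. If $q$ is its root, then $t_G=n^{-q+o(1)}$ and $\Delta=n^{(1-q)/2+o(1)}$.

If $r\le2\beta-1$, the root is $2\beta-1$. Otherwise the function is positive at $r$, so $q<r$. Then $\sqrt q$ is the smaller root of $w^2-4\sqrt r\,w+2r+2\beta-1=0$. This proves (6). The last assertion follows from (4) with $1/\log n$ in place of $\epsilon$. $\square$

### Proof of Proposition 2.1

Write the ordered noise $p$-values as $U_{(i)}=\Gamma_i/\Gamma_{m+1}$, where $\Gamma_i$ are the partial sums of independent standard exponentials. Put $a_l=\sqrt{2\log\log l}$. By the theorem of Darling and Erdős (1956),

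$$a_l\max_{i\le l}\frac{i-\Gamma_i}{\sqrt i}-a_l^2-\frac12\log\log\log l$$

converges in distribution as $l\to\infty$. Apply this with $l=\lfloor n^{1/4}\rfloor$, for which $a_l^2=a_n^2-O(1)$, and with $l=\lfloor\log n\rfloor$, for which $a_l=o(a_n)$. It follows that, with probability tending to one, some $i\in[\log n,n^{1/4}]$ satisfies

$$\Gamma_i\le i-(a_n+2/a_n)\sqrt i.$$

The following also hold with probability tending to one:

- $mU_{(i)}\le\Gamma_i+1$ for this $i$, because $\Gamma_{m+1}/m=1+O_P(n^{-1/2})$;
- the number $L$ of signals drawn from $U$ lies in $[1,2K]$, and all of them exceed $n^{-1/2}$;
- $U_{(1)}>\max\{n^{-3},\alpha_n/m\}$.

On these events fewer than $s$ $p$-values are below $\alpha_n/m$, so the rule performs its search. Put $j=i-L$. For large $n$ we have $j\ge1$ and $2\sqrt i/a_n\ge2K+1$. Hence

$$mP_{(s+j)}\le mU_{(i)}\le j-a_n\sqrt j.$$

For $0\le mt\le j$, the Chernoff bound gives

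$$F_j(t)=\mathbb P\{\mathrm{Bin}(m,t)\ge j\}\le e^{-(j-mt)^2/(2j)}.$$

So $F_j(P_{(s+j)})\le1/\log n$, and the search stops no later than $j$. Every retained $p$-value is then at most $n^{1/4}/m<n^{-1/2}$, and the $L$ uniform signals are lost. $\square$

### Proof of Theorem 3.1

Let $V(t)$ be the number of noise $p$-values in $[0,t]$. Then

$$M(t)-\hat M(t)=V(t)-mt.$$

Put $W(t)=\sup_{u\le t}|V(u)-mu|$. The process $(V(u)-mu)/(1-u)$ is a martingale with variance $mu/(1-u)$. Doob's inequality therefore gives

$$\mathbb P\{W(t)>a\sqrt{nt}\}\le2/a^2=\alpha/4,\qquad0\le t\le1/2. \tag{13}$$

By independence, (13) also holds when $t$ is a function of the signal $p$-values. Let $\tau_j=\min\{t\ge0:M(t)\le j\}$, so that $N(\tau_j)=d_{**}(j)$ almost surely. The functions $M$, $\hat M$, and $B$ are right-continuous.

*Part (a).* Suppose that the rule cuts and $\mathrm{FN}>k$, so that $\hat t<\tau_k$. For every $u\in[\hat t,t_0]$ with $u<\tau_k$, we have $M(u)\ge k+1$ and $B(u)\le k$. Thus $V(u)-mu\ge1+a\sqrt{nu}$. Letting $u$ increase to $t^*=\min(\tau_k,t_0)$ gives $W(t^*)>a\sqrt{nt^*}$. By (13), this has probability at most $\alpha/4$.

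For the thinning branch, let $t'=\min\{t:M(t)\le(10/\alpha)\sqrt{nt}\}$. If $T<t'$, then $M(T)\ge(10/\alpha)\sqrt{nt'}$ by monotonicity, while $\hat M(T)<(7/\alpha)\sqrt{nt'}$. Hence $V(T)-mT>a\sqrt{nt'}$, because $a\le3/\alpha$. By (13) at $\min(t',1/2)$, this has probability at most $\alpha/4$.

If $T\ge t'$, the conditional mean of FN given the data is $\rho M(T)\le\alpha(k+1)/2$. Markov's inequality bounds the conditional probability of $\mathrm{FN}>k$ by $\alpha/2$. The three bounds sum to $\alpha$.

*Part (b).* Let $t_1=\max(t_G,1/n)$. Since $\mathbb EM(t_1)\le\sqrt{nt_1}$, Markov's inequality and (13) give

$$\hat M(t_1)\le(4/\alpha+a)\sqrt{nt_1}\le(7/\alpha)\sqrt{nt_1}$$

with probability at least $1-\alpha/2$. On this event $T\le t_1$, and so

$$\rho\ge\rho_0:=\frac{\alpha^2}{20}\min\left\{1,\frac{k+1}{\Delta}\right\}.$$

Implement the thinning with independent auxiliary uniform variables. In either branch, the rule then discards every noise index whose $p$-value exceeds $1/2$ and whose auxiliary variable is at most $\rho_0$.

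The number of such indices is $\mathrm{Bin}(m,\rho_0/2)$. Since $\Delta\le\sqrt n$, its mean is at least $n\rho_0/4\ge\alpha^2\sqrt n/80$. For large $n$, Chebyshev's inequality shows that it is at least $n\rho_0/8$ with probability at least $1-\alpha/2$.

*Part (c).* The assumptions give $t_G\le t_0$ and $j:=k-6\Delta/\sqrt\alpha\ge k/2$. With probability at least $1-\alpha/4-\alpha/4-\alpha/6$,

$$W(t_0)\le a\sqrt{nt_0}\le k/4,\qquad W(t_G)\le a\Delta,\qquad M(t_G)\le k/2.$$

On this event $\tau_j\le t_G$. For $t\in[t_G,t_0]$ we have $B(t)\le k/2+k/4+k/4=k$. For $t\in[\tau_j,t_G]$ we have $B(t)\le j+2a\Delta\le k$. So the rule cuts, and $\hat t\le\tau_j$. $\square$

### Proof of Theorem 3.2

For $K<K'<s$, factoring the difference of squares in (7) gives

$$2\lambda_K(K'-K)\le n\{I(K')-I(K)\}\le2\lambda_{K'}(K'-K).$$

Also $nI(K)\le\lambda_KK$. These inequalities show that $\lambda_{yk}\asymp n/k$ for every $y$ in the given interval, and that $J$ is continuous there. For a fixed $y$ in the interval, write $K=yk$, $\lambda=\lambda_K$, $\delta=\min(f,\lambda)$, and $J=J(y)$.

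*The upper bound.* Take $y>1/x$, and use the construction and notation of Lemma A.1 with $c=1$. By (11), $\mathbb P'(E)\le\alpha+o(1)$, uniformly over valid rules. In probability, $L/K\to1$, $n_L/n\to1$, and

$$L^2\chi/n_L=(L/K)^2\{nI(K)-K^2\}/n_L\to J.$$

In particular, $L\chi/n_L\to0$. Define

$$\tilde\Lambda=\prod_{i\in\mathcal J}(1+\zeta_i),\qquad\zeta_i=\frac{L}{n_L}\{\omega(P_i)-1\}.$$

Direct calculation gives

$$\mathbb E'(\tilde\Lambda^2\mid\mathcal F)\le e^{L^2\chi/n_L},\qquad \mathbb E'(\Lambda\tilde\Lambda\mid\mathcal F)=(1+L\chi/n_L)^L.$$

Together with (12), these show that $\mathbb E'\{(\Lambda-\tilde\Lambda)^2\mid\mathcal F\}\to0$ in probability.

Under $\mathbb P'$ and given $\mathcal F$, the $\zeta_i$ are independent and centered, with total variance $L^2\chi/n_L$. They are uniformly $O_P(1/k)$, because $\omega\le\lambda/K=O(n/k^2)$ and $k^2=o(n)$. A second-order expansion of the logarithm and the central limit theorem give $\log\tilde\Lambda\Rightarrow N(-J/2,J)$. Hence $\Lambda$ has the same lognormal limit as $\tilde\Lambda$.

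For any $b>0$,

$$\mathbb P_G(E)=\mathbb E'(\Lambda1_E)\le b\,\mathbb P'(E)+1-\mathbb E'\min(\Lambda,b).$$

With $b=\exp(z_\alpha\sqrt J-J/2)$, the right side is at most $\Phi(\sqrt J-z_\alpha)+o(1)$. Now let $y\downarrow1/x$.

*Attainment.* Take $y<1/x$, $z>z_\alpha$, and $x<x'<\min(1,1/y)$. Put $w=\delta/\lambda\in[0,1]$ and

$$Q=\sum_{i\in S_1}\{1-w(P_i)\},\qquad\xi=\sum_{i\in S_0}\Big\{w(P_i)-\int w\Big\}.$$

The difference $Q-\xi=s-\sum_iw(P_i)+m\int w$ is observable. The standard deviation $v$ of $\xi$ satisfies

$$v=\lambda^{-1}\sqrt{m\{nI(K)-K^2\}}\sim n\sqrt J/\lambda\asymp k.$$

The summands are bounded, so $\xi/v\Rightarrow N(0,1)$.

Define the rule as follows. If $Q-\xi\le K-zv$, discard each index $i$ independently with probability $x'\{1-w(P_i)\}$. Otherwise discard nothing.

Consider any signal distribution. If $Q>K$, discarding requires $\xi>zv$, which has limiting probability $\bar\Phi(z)<\alpha$. If $Q\le K$, the conditional mean and variance of FN are at most $x'yk$, where $x'y<1$. The conditional probability of $\mathrm{FN}>k$ is then $O(1/k)$. Neither bound depends on the signal distribution, so the rule is valid for large $n$.

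Under $\mathbb P_G$,

$$\mathbb EQ=\int f(1-w)=\int\delta(1-\delta/\lambda)=K-nI(K)/\lambda,\qquad\operatorname{Var}Q\le K=o(v^2).$$

The test is therefore passed with limiting probability $\Phi(\sqrt J-z)$. When it is passed, $\mathrm{TN}=(x'+o_P(1))n$, because $\int w=K/\lambda\to0$. Letting $y\uparrow1/x$ and $z\downarrow z_\alpha$ proves (8). $\square$

### Proof of Corollary 3.1

Let $z_G=\bar\Phi^{-1}(t_G)$, so that $(\mu-z_G)/z_G\to\nu$. For fixed $u>0$,

$$\bar\Phi^{-1}(ut_G)=z_G-(\log u+o(1))/z_G.$$

It follows that $s\bar G(ut_G)/\Delta\to u^{-\nu}$.

These functions of $u$ are convex, so their negative derivatives $\phi_n(u)=t_Gf(ut_G)/\Delta$ converge to $\nu u^{-\nu-1}$. Here $\phi_n(u)=0$ for $u>1/t_G$. The tail integrals of $\phi_n$ converge as well. For $l=\nu u^{-\nu-1}$, bounded convergence therefore gives

$$\int_0^\infty\min(\phi_n,l)\to(1+\nu)u^{-\nu},\qquad\int_0^\infty\min(\phi_n,l)^2\to\nu^2\,\frac{2+2\nu}{1+2\nu}\,u^{-2\nu-1}.$$

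Since $\Delta^2=nt_G$, the two integrals equal $K/\Delta$ and $I(K)$ when $\lambda_K=l\Delta/t_G$. Both are monotone in $l$, so eliminating $u$ gives

$$J(y)=\nu^2\,\frac{2+2\nu}{1+2\nu}\left(\frac{cy}{1+\nu}\right)^{2+1/\nu}.$$

Theorem 3.2 applies because $0<\kappa<1/2$. $\square$

### Proof of Theorem 4.1

Let $\tau$ solve $s\varphi(\tau-\mu)=m\varphi(\tau)$. Then $\tau/\sqrt{2\log n}\to(r+\beta)/(2\sqrt r)<\sqrt r$, and

$$H:=\frac12\int\min(m,f)=\frac12\{m\bar\Phi(\tau)+s\Phi(\tau-\mu)\}=n^{h+o(1)}.$$

*Part (a).* Let $K=\sqrt H/\log n$. Let $\mathbb P'$ be the law with $S_1$ random and signal distribution $(1-K/s)G+(K/s)U$. This distribution is a total variation limit of members of $\mathcal G_N$, so $\mathbb P'(\mathrm{FN}>k)\le\alpha$. Given $L\sim\mathrm{Bin}(s,K/s)$, the data consist of $s-L$ draws from $G$ and $m+L$ draws from $U$, in random order.

To compare $\mathbb P'$ with $\mathbb P_G$, we split off a common component, a device used for shuffled data by Balle et al. (2019). Let $G_0$ have density $\min(m,f)/(2H)$. There are distributions $G_1$ and $U_1$ such that

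$$G=(H/s)G_0+(1-H/s)G_1,\qquad U=(H/m)G_0+(1-H/m)U_1.$$

Given $L$, the numbers of draws from $G_1$ and $U_1$ are independent, with laws $\mathrm{Bin}(s-L,1-H/s)$ and $\mathrm{Bin}(m+L,1-H/m)$. Given these two numbers, the law of the data does not depend on $L$. The case $L=0$ is $\mathbb P_G$.

By unimodality, adding one trial changes a binomial law in total variation by at most its largest atom. That atom is at most a constant divided by the standard deviation. For $L\le s/2$, all the variances involved are at least $H/4$, because $H\le s/2\le m/2$. The laws of the data under $\mathbb P'$ and $\mathbb P_G$ therefore differ by $O(K/\sqrt H+K/s)=o(1)$.

Let $x=n^{-\epsilon/2}/2$. Then $k\le xn$ for large $n$, and $xK/(k+1)\to\infty$. If $|D|\ge2xn$ and $\mathrm{FN}\le k$, then $D$ contains at least $xn$ of the $m+L$ uniform observations. The argument for (11) shows that this has $\mathbb P'$-probability $o(1)$. Hence $\mathbb P'(|D|\ge2xn)\le\alpha+o(1)$, and the same bound holds under $\mathbb P_G$. This proves (a).

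*Part (b).* We construct a nonnegative function of the mean that vanishes at $\mu$ and can be estimated accurately. Convexity is used for a related purpose by Cai, Jin and Low (2007).

Put $b=1/\log n$, $\sigma=\sqrt{1+b^2}$, $u=(\theta-\tau)/\sigma$, and $u_0=(\mu-\tau)/\sigma>0$. Let

$$R(u)=\frac{\bar\Phi(u)}{\varphi(u)}=\int_0^\infty e^{-uy-y^2/2}\,dy,$$

and let $c_1+c_2u$ be the tangent to $R$ at $u_0$. The integral representation shows that $c_1$ and $c_2$ are bounded. With $d=u_0-u$, define

$$\psi(\theta)=\bar\Phi(u)-(c_1+c_2u)\varphi(u)=\int_0^\infty\varphi(u+y)\{1-(1+yd)e^{-yd}\}\,dy.$$

Then $\psi\ge0$ and $\psi(\mu)=0$. Restricting the integral to $y\ge1$ gives

$$\psi(\theta)\ge\tfrac14\bar\Phi(u+1)\qquad\text{for }\theta\le\mu-\sigma. \tag{14}$$

For any $\Pi$, put $\Psi=s\int\psi\,d\Pi$ and $M_\Pi(z)=s\int\Phi(z-\theta)\,d\Pi(\theta)$. Let $z_1=(\log n)^{1/4}$. Splitting the integral at $\mu-\sigma$ and using (14), we get, uniformly in $\Pi$,

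$$M_\Pi(z_1)\le4\Psi+o(1),\qquad M_\Pi(\tau+1)\le n^{o(1)}(\Psi+n^h). \tag{15}$$

For the first bound, $z_1-\theta\le-u-1$ for all $\theta\ge0$ when $n$ is large, and $s\Phi(z_1-\mu+\sigma)\to0$ because $r>1-\beta$. For the second, when $0\le\theta\le\mu$ the numbers $\theta-\tau-1$ and $u+1$ are $O(\sqrt{\log n})$ and differ by at most $3$. Their normal tails thus have ratio $n^{o(1)}$. In addition, $s\Phi(\tau+1-\mu+\sigma)=n^{h+o(1)}$.

Let $X\sim N(\theta,1)$ and $v=(X-\tau)/b$. Then $\mathbb E\bar\Phi(v)=\bar\Phi(u)$. Differentiating this identity twice in $\tau$ shows that

$$\ell(X)=\bar\Phi(v)-c_1(\sigma/b)\varphi(v)-c_2(\sigma/b)^2v\varphi(v)$$

has mean $\psi(\theta)$. We have $\sup|\ell|=O(\log^2n)$. For large $n$, we also have $|\ell(X)-1_{\{X\le\tau\}}|\le1/n$ whenever $|X-\tau|\ge1$.

The statistic $\hat\Psi=\sum_i\ell(X_i)-m\psi(0)$ has mean $\Psi$. Bound the variance of each noise term by $\mathbb E(\ell-1)^2$ and that of each signal term by $\mathbb E\ell^2$. By (15),

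$$\operatorname{Var}\hat\Psi\le O(\log^4n)\{1+m\bar\Phi(\tau-1)+M_\Pi(\tau+1)\}\le n^{o(1)}(\Psi+n^h).$$

The rule discards all $X_i\le z_1$ if $\hat\Psi\le k/\log n$, and discards nothing otherwise.

If $\Psi\ge2k/\log n$, Chebyshev's inequality and $k\ge n^{h/2+\epsilon}$ show that the rule discards with probability $o(1)$. If $\Psi<2k/\log n$, Markov's inequality and (15) give $\mathbb P(\mathrm{FN}>k)=o(1)$. Both bounds are uniform in $\Pi$, so the rule is valid for large $n$.

Under (5) we have $\Psi=0$, so the rule discards with probability tending to one. Since $z_1\to\infty$, it follows that $\mathrm{TN}/n\to1$. $\square$

### Proof of Theorem 4.2

*Part (a).* Choose $\eta'\in(\beta,1]$ with $\eta'\ge\eta$, and choose $r'$ with $r<r'<2\beta-\eta'$. This is possible because $r<r^*$. Put

$$b=\lfloor n^{1-\eta'}\rfloor,\qquad s'=\lfloor s/b\rfloor\to\infty,\qquad n'=s'+\lfloor m/b\rfloor.$$

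Let $Z$ consist of $n'$ independent blocks, each made of $b$ copies of one normal variable, together with fewer than $2b$ further independent coordinates. Then (9) holds. We consider the sets $S_1$ formed by $s'$ whole blocks and $s-bs'$ fixed coordinates outside the blocks.

A rule for this problem induces a rule for $n'$ independent $p$-values with $s'$ signals. Replicate each $p$-value $b$ times and simulate the remaining coordinates. Then discard each block independently, with probability equal to the fraction of it that the original rule discards.

The remaining signal coordinates must be simulated without knowing $G$, and this needs a small adjustment. When such coordinates are present, we make them copies of a single normal variable, which preserves (9). We then simulate their common $p$-value from $U$.

Fix $\gamma<\gamma'<x'<x$. We use the construction of Lemma A.1 for $(n',s')$, with $c=1$, $t=n^{-r'}$, and $\lambda=s'/t$. By (10),

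$$K\ge s'\bar G(t)=(1-o(1))s',$$

and $K<s'$ because the normal $p$-value density is unbounded. Moreover,

$$\frac1{n'}\int\delta^2\le\frac{s'^2}{n't}=n^{\eta'-2\beta+r'+o(1)}\to0. \tag{16}$$

The competing signal distribution in the lemma is within $1-K/s'=o(1)$ of $U$ in total variation. Simulating one $p$-value from $U$ therefore changes probabilities under $\mathbb P'$ by $o(1)$.

Under the normal signals, however, that $p$-value is not close to uniform, so it has to be hidden as well. We do this by enlarging the design. Let $b_1=s-bs'<b$. If $b_1=0$, nothing is needed. If $b_1>0$, replace $n''=\lfloor n'/\log n\rfloor$ of the noise blocks by $n''$ blocks of size $b_1$, and make the leftover coordinates independent noise. Place the $b_1$ remaining signals in one of the $n''+1$ blocks of size $b_1$, chosen at random.

This design satisfies (9). Only $o(n)$ coordinates lie outside the blocks of size $b$. We again write $n'$ for the number of those blocks, and (16) is unchanged.

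The $n''+1$ $p$-values of the small blocks are now within $o(1)$ of independent uniforms in total variation, under either signal distribution. For the competing distribution this was shown above. For the normal one, $G$ is within $G(t)=o(1)$ of its conditional law on $(t,1]$. That law has density $O(1/t)$ by concavity. The calculation in (12) with $L=1$ bounds the resulting chi-square divergence by $O(1/(n''t))$, which tends to zero because $r'<2\beta-\eta'<\eta'$.

Accordingly, the induced rule simulates all coordinates outside the blocks of size $b$ as noise. This changes the law of $D$ by $o(1)$ under both $\mathbb P_G$ and $\mathbb P'$, conditionally on which blocks of size $b$ are signals.

Given $D$, the number of signal blocks discarded by the induced rule has mean at most $\mathrm{FN}/b$ and variance at most $s'$. Under $\mathbb P'$ it therefore exceeds $\gamma's'$ with probability at most $\alpha+o(1)$. This is the only use of validity in the proof of Lemma A.1. That proof and (16) show that, under $\mathbb P_G$, the induced rule discards $x'n'$ or more noise blocks with probability at most $\alpha+o(1)$.

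If $\mathrm{TN}\ge xn$, the induced rule discards at least $x'n'$ noise blocks with conditional probability tending to one. Hence $\mathbb P(\mathrm{TN}\ge xn)\le\alpha+o(1)$ on average over the chosen sets $S_1$, and so for at least one of them.

*Part (b).* Choose $r'$ with $\max(r^*,0)<r'<r$, and put $t=n^{-r'}$. Discard the $p$-values above $t$ if $\hat M(t)\le k/2$, and discard nothing otherwise.

Square-integrable functions of two jointly normal variables have correlation at most the absolute correlation of the variables (Gebelein 1941). Hence $\operatorname{Var}V(t)\le n^{2-\eta}t$, and

$$\mathbb E|V(t)-mt|\le\min\{2nt,\ (n^{2-\eta}t)^{1/2}\}=o(s).$$

The event $\mathrm{FN}>k$ requires $V(t)-mt>k/2$, so its probability tends to zero uniformly.

For the normal signals, $\mathbb EM(t)=s\bar G(t)=o(s)$. The rule therefore discards with probability tending to one, and then $\mathrm{TN}=m-V(t)=(1-o_P(1))n$. $\square$

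## References

Anthony, M. and Salehzadeh Nobari, K. (2026), "Finite-sample coverage audits for high-recall candidate generation: certification and learning-theoretic design," arXiv:2607.21480.

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019), "The privacy blanket of the shuffle model," in *Advances in Cryptology – CRYPTO 2019*.

Baraud, Y. (2002), "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 8, 577–606.

Cai, T. T., Jin, J., and Low, M. G. (2007), "Estimation and confidence sets for sparse normal mixtures," *Annals of Statistics*, 35, 2421–2449.

Cai, T. T. and Sun, W. (2017), "Optimal screening and discovery of sparse signals with applications to multistage high throughput studies," *Journal of the Royal Statistical Society, Series B*, 79, 197–223.

Darling, D. A. and Erdős, P. (1956), "A limit theorem for the maximum of normalized sums of independent random variables," *Duke Mathematical Journal*, 23, 143–155.

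Gebelein, H. (1941), "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 364–379.

Genovese, C. and Wasserman, L. (2004), "A stochastic process approach to false discovery control," *Annals of Statistics*, 32, 1035–1061.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Ingster, Yu. I. (1997), "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, 6, 47–69.

Jeng, X. J. (2013), "Identification of signal, noise, and indistinguishable subsets in high-dimensional data analysis," arXiv:1305.0220.

Jeng, X. J., Hu, Y., Sun, Q., and Li, Y. (2024), "Weak signal inclusion under dependence and applications in genome-wide association study," *Annals of Applied Statistics*, 18; arXiv:2212.13574.

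Jeng, X. J., Zhang, T., and Tzeng, J.-Y. (2019), "Efficient signal inclusion with genomic applications," *Journal of the American Statistical Association*, 114; arXiv:1805.10570.

Ji, P. and Jin, J. (2012), "UPS delivers optimal phase diagram in high-dimensional variable selection," *Annals of Statistics*, 40, 73–103.

Meinshausen, N. and Rice, J. (2006), "Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses," *Annals of Statistics*, 34, 373–393.

Ning, Y. and Cheng, G. (2020), "Sparse confidence sets for normal mean models," arXiv:2008.07107.
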